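# On the Collapse of Triangular Transport Maps under Joint Training: Universality and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional generators are commonly trained by comparing real and generated pairs, with one generated sample per conditioning value. Martino, Hosseini, Sagiv and Taghvaei asked which joint criteria yield accurate conditionals. They showed that the joint maximum mean discrepancy (MMD) generically leaves an excess error in misspecified parametric models. We prove a stronger failure that is not specific to the MMD: even in well-specified models that generalize, the minimizers stop using their noise.

First, for every continuous, strictly proper minibatch loss with one generated sample per condition, an enlargement of the model by $O(\log m)$ in entropy makes every minimizer deterministic. Here $m$ is the sample size. Second, suppose the objective compares each generated sample with its own observation, with any positive weight. This covers conditional GANs with a reconstruction loss and the minibatch MMD. If the model can freeze its noise on $M$ cells, then training collapses for every fully supported target when $m^{1/3}\ll M\ll m$, whatever the bounded minibatch loss. For critics of Rademacher complexity $n^{-r}$, the range is $m^{1/(1+2r)}\ll M\ll m$. Both ranges hold up to logarithms. Third, with infinite data and an unrestricted generator, these objectives collapse for generic $C^\alpha$ targets on $[0,1]^d$ when $\alpha<d$ and $\alpha<rd$, respectively. For the Gaussian MMD this holds for every $\alpha$. All four thresholds are sharp over their families of objectives.

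## 1. Introduction

A conditional generator is a map $T(y,v)$ that turns noise $v\sim\eta$ into approximate samples of $\nu(\cdot\mid y)$. It is learned from $m$ pairs $(y_i,u_i)\sim\nu$, often by making the generated pairs $(y_i,T(y_i,v_i))$ resemble the observed ones.

Martino, Hosseini, Sagiv and Taghvaei [17] ask for which joint divergences this recovers the conditionals. For the joint MMD and a misspecified parametric class, they prove that the conditional error generically exceeds the best attainable one. Extensions to other divergences are left open.

Practitioners report a more drastic failure: the trained generator ignores $v$ altogether [14, 16, 18]. We call this *collapse*, and we study the following question. *Is collapse forced by the training objective itself, and if so, by which objectives and at what model capacity?*

**Example 1.** Let $Y$ be uniform on $[0,1)$ and let $U$ be an independent fair sign. Train with any bounded loss comparing a real and a generated minibatch, plus $\lambda$ times the frequency of $T(y_i,v_i)\ne u_i$. Split $[0,1)$ into $M\le m$ equal cells. Consider the deterministic generator that outputs the majority label of each cell, with ties broken at random.

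A minibatch can distinguish this generator from the exact one only if two of its points share a cell. The first term therefore increases by $O(1/M)$ in expectation. The second term decreases by order $\lambda\sqrt{M/m}$. So the deterministic generator is preferred once $M^3\gg m/\lambda^2$, even though each cell may hold nearly $m^{2/3}$ observations.

The example compares two generators for one target. Our theorems concern all near-minimizers and general targets.

### 1.1. Joint training of triangular maps

The triangular map $(y,v)\mapsto(y,T(y,v))$ pushes $\nu_{\mathcal Y}\otimes\eta$ to $\nu$ exactly when $T$ reproduces the conditionals [5]. This is the justification for joint objectives. We treat two families of them, defined in Section 3.

A *one-draw loss* is any function of a minibatch in which each observation comes with one generated output.

A *joint objective with a paired term* has the form $\widehat D+\lambda\widehat L$. Here $\widehat D$ compares joint laws, through minibatches or critics, and $\widehat L$ compares $T(y_i,v_i)$ with $u_i$. Conditional GANs often add $\widehat L$ on purpose. The joint MMD of [17] contains it implicitly when evaluated on minibatches.

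### 1.2. Overview of main results

**No one-draw loss is safe.** Theorem 4.1 enlarges any compact well-specified class by a fixed number of real parameters. For every continuous, strictly proper one-draw loss, all minimizers over the enlarged class are deterministic with probability tending to one. In the parametric case, the conditional estimator of [17] keeps a nearly parametric rate on the same class. Hence none of these losses has a conditional guarantee in terms of approximation error and metric entropy alone.

**Sharp thresholds.** A paired term of any weight $\lambda>0$ causes collapse at much coarser resolution (Theorem 5.2). It also causes collapse with infinite data (Theorem 6.1). Up to logarithms, the conditions are as follows.

| Joint term | Resolution $M$, for every fully supported target | Smoothness $\alpha$, for generic targets and infinite data |
|---|---|---|
| Any bounded minibatch loss | $m^{1/3}\ll M\ll m$ | $\alpha<d$ |
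| Critics of complexity $n^{-r}$, $r\le1/2$ | $m^{1/(1+2r)}\ll M\ll m$ | $\alpha<rd$ |

Beyond each threshold, some member of the family avoids collapse (Propositions 5.5 and 6.3). Individual members can be worse: the Gaussian MMD collapses at every smoothness.

### 1.3. Outline

- Section 2 fixes notation, and Section 3 defines the objectives.
- Section 4 treats arbitrary one-draw losses.
- Section 5 gives the resolution thresholds.
- Section 6 gives the smoothness thresholds.
- Appendices A, B and C contain the proofs.

### 1.4. Related literature

The closest work is [17]. Its inconsistency theorem requires misspecification, concerns the MMD, and gives a gap of unspecified size. Guarantees for conditional criteria that use at least two draws per condition appear in [8, 17, 20]. Song et al. [21] determine the generation budget needed to compare generators under such a criterion.

Lee, Ha and Kim [16] show that the GAN loss and the reconstruction loss have no common minimizer. They leave open what happens when the two are combined. Arora et al. [3, 4] show that generators of small support nearly minimize GAN objectives, and [4] uses noise extracted from the input. These are existence results, and they leave room for good minimizers. Ohayon, Michaeli and Elad [19] prove that a deterministic generator with small joint error has a large Lipschitz constant.

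Adler and Öktem [1] propose two draws per condition as a remedy for collapse. Without covariates, a single model draw admits no strictly proper loss [10]. With covariates such losses exist, because a batch contains draws at different values of $y$, and Theorem 4.1 applies to them. Bellemare et al. [6] show that minibatch bias can make an unconditional Wasserstein minimizer deterministic.

Several ideas in the proofs are borrowed. Section 4 uses polynomials to produce limited independence, as in Joffe [15]. The balance between a random bulk gain and a deterministic cost follows Imry and Ma [13] and Aizenman and Wehr [2]. That random payoffs remove mixed strategies is Harsanyi's idea [11]. Resampling part of the data to study near-minimizers is related to [7, 9]. To our knowledge, the collapse theorems and their thresholds are new.

## 2. Preliminaries

### 2.1. Basic notation and definitions

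The space $\mathcal Y$ is standard Borel, $\mathcal U\subset\mathbb R^k$ is compact, and $\eta$ is uniform on $\mathcal V=[0,1]^{k'}$. A *generator* is a measurable map $T:\mathcal Y\times\mathcal V\to\mathcal U$. Its conditional laws are $\rho_T(\cdot\mid y)=T(y,\cdot)\#\eta$.

Every Markov kernel has this form, so there is an exact generator $T^\dagger$. Our objectives depend on $T$ only through $\rho_T$, and we also evaluate them at kernels. Estimators and suprema are assumed measurable. A *$\delta$-minimizer* is an element whose objective is within $\delta$ of the infimum. We write $a\ll b$ for $a/b\to0$.

Fix a continuous characteristic kernel $K$ on $\mathcal U$ with $K(u,u)\le1$. Let $Y\sim\nu_{\mathcal Y}$ and $V,V'\sim\eta$ be independent. The average conditional error of [17] and the *noise variance* are
$$
D_{\rm AC}(T)=\mathbb E\,{\rm MMD}_K^2\big(\nu(\cdot\mid Y),\rho_T(\cdot\mid Y)\big),\qquad
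\mathfrak V(T)=\tfrac12\mathbb E\big\|K(T(Y,V),\cdot)-K(T(Y,V'),\cdot)\big\|^2 .
$$
By compactness, $\mathfrak V(T_n)\to0$ if and only if $|T_n(Y,V)-T_n(Y,V')|\to0$ in probability. The bias–variance identity gives
$$
D_{\rm AC}(T)+\mathfrak V(T)=\mathbb E\,{\rm MMD}_K^2\big(\nu(\cdot\mid Y),\delta_{T(Y,V)}\big)\ \ge\ \mathfrak d_\nu:=\mathbb E\min_{t\in\mathcal U}{\rm MMD}_K^2\big(\nu(\cdot\mid Y),\delta_t\big).\tag{2.1}
$$
We call $\nu$ *nondeterministic* if $U$ is not almost surely a function of $Y$. This is equivalent to $\mathfrak d_\nu>0$. A collapsed generator therefore has error at least $\mathfrak d_\nu$, a constant that does not depend on the objective.

### 2.2. Tools from empirical process theory

Let $\mathcal F$ be a class of functions on $\mathcal Y\times\mathcal U$, and let $\epsilon_j$ be independent fair signs. Set
$$
\mathfrak R_n=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{j=1}^n\epsilon_jf(z_j)\Big| .
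$$
Averaging over subsets of the points shows that $\mathfrak R_n$ is nonincreasing. If $\tau_1,\dots,\tau_n$ are signed measures of total variation at most $a$, then
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j\epsilon_j\tau_j(f)\Big|\le na\,\mathfrak R_n .\tag{2.2}
$$
To see this, write $\tau_j=a\,\mathbb E[s_j\delta_{Z_j}]$ with $|s_j|\le1$, and apply Jensen's inequality and the contraction principle.

We also use symmetrization [22], the bounded differences inequality, and two classical facts.

- A $U$-statistic of order $b$ with kernel in $[0,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-2\lfloor m/b\rfloor t^2}$ [12].
- A polynomial $\phi$ of degree at most $b$ satisfies $\sup_{[0,1]}|\phi'|\le2b^2\sup_{[0,1]}|\phi|$ (A. Markov's inequality).

## 3. Problem setup

The data are $S=(z_i)_{i\le m}$, where the $z_i=(y_i,u_i)$ are i.i.d. with law $\nu$. We write $\operatorname{avg}_I$ for the average over ordered $b$-tuples of distinct indices, and $V_1,\dots,V_m$ for i.i.d. noise.

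All objectives below are averaged over batches and noise. They are the functions that stochastic optimization targets when the noise is redrawn at each step. In [17], the noise is instead drawn once.

### 3.1. One-draw losses

**Definition 3.1.** A *one-draw loss* of order $b$ is a bounded measurable function $\Phi$ on $(\mathcal Y\times\mathcal U\times\mathcal U)^b$. Its empirical and population objectives are
$$
\widehat J(T)=\operatorname{avg}_I\,\mathbb E_V\,\Phi\big((y_i,u_i,T(y_i,V_i))_{i\in I}\big),\qquad J(T)=\mathbb E\,\widehat J(T).
$$
It is *strictly proper at $\nu$* if $J(T)>J(T^\dagger)$ for every generator with $D_{\rm AC}(T)>0$.

### 3.2. Joint objectives with a paired term

Let $c:\mathcal U^2\to[0,1]$ be continuous, with $c(u,t)=0$ if and only if $u=t$. Rescaled $\ell^1$ and squared $\ell^2$ losses are examples. For $\lambda\in(0,1]$, set
$$
\widehat J(T)=\widehat D(T)+\lambda\widehat L(T),\qquad \widehat L(T)=\frac1m\sum_{i=1}^m\mathbb E_V\,c\big(u_i,T(y_i,V)\big).\tag{3.1}
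$$
Write $\bar z_i=(y_i,T(y_i,V_i))$ for the generated pairs. The joint term $\widehat D$ is of one of two types.

- **Minibatch.** For a measurable $\Phi$ with values in $[0,1]$,
$$\widehat D(T)=\operatorname{avg}_I\,\mathbb E_V\,\Phi\big(z_{i_1},\dots,z_{i_{b'}};\ \bar z_{i_{b'+1}},\dots,\bar z_{i_b}\big).$$
Thus $\Phi$ is an arbitrary bounded comparison of a real and a generated batch. It may be a transport distance, or the value of a discriminator fitted to the two batches.

- **Adversarial.** For a family of pairs $f=(f_1,f_2)$ of functions bounded by $1$,
$$\widehat D(T)=\sup_f\frac1m\sum_{i=1}^m\big(f_1(z_i)+\mathbb E_Vf_2(\bar z_i)\big).$$
After rescaling, this includes integral probability metrics and GANs with bounded logits. The complexity $\mathfrak R_n$ refers to the class of all $f_1$ and $f_2$. We write $\widehat J_f$ for (3.1) with the critic fixed, and $J_f$ for its mean.

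The population objective $J=D+\lambda L$ is $\mathbb E\widehat J$ in the first case and $\sup_fJ_f$ in the second.

**Remark 3.2 (The joint MMD has a paired term).** Let $F=G\otimes K$, where $G$ is a kernel on $\mathcal Y$ with $G(y,y)\le1$. The choice
$$
\Phi(z_1,z_2;\bar z_3,\bar z_4)=\tfrac12+\tfrac18\big(F(z_1,z_2)-2F(z_1,\bar z_3)+F(\bar z_3,\bar z_4)\big)\tag{3.2}
$$
is a minibatch term, with $D=\frac12+\frac18{\rm MMD}_F^2$.

Now take $G(y,y)=1$, and evaluate the $V$-statistic of [17] on a random batch of $n\ge2$ observations. Separating its diagonal shows that its average is an increasing affine function of (3.1), with
$$c(u,t)=\tfrac14\|K(u,\cdot)-K(t,\cdot)\|^2,\qquad \lambda=\frac1{2(n-1)}.$$
Sections 5 and 6 therefore apply to it for every fixed batch size.

## 4. Collapse of arbitrary one-draw losses

Partition $\mathcal Y$ into $M$ cells, and let $n(y)\in\{1,\dots,M\}$ be the index of the cell containing $y$. Let $\zeta:(\mathbb R/\mathbb Z)^{k'}\to\mathcal V$ apply $x\mapsto2\operatorname{dist}(x,\mathbb Z)$ to each coordinate. This map is Lipschitz and pushes the uniform law to $\eta$.

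For $\theta_0,\dots,\theta_{2b-1}\in(\mathbb R/\mathbb Z)^{k'}$ and a class $\mathcal S$ of generators, define
$$
T_\theta(y,v)=T\Big(y,\ \zeta\Big(\sum_{j=0}^{2b-1}n(y)^j\theta_j\Big)\Big),\qquad
\mathcal S^\star=\mathcal S\cup\{T_\theta: T\in\mathcal S,\ \theta\}.
$$
The enlargement depends on the loss only through $b$.

**Theorem 4.1 (Universality of collapse).** *Let $\nu$ be nondeterministic, and assume the following.*

1. *The class $\mathcal S$ is compact in the supremum norm and contains $T^\dagger$.*
2. *The one-draw loss $\Phi$ is strictly proper at $\nu$. It is uniformly continuous in the generated outputs, uniformly in its other arguments.*
3. *The partitions satisfy $m^2\max_Q\nu_{\mathcal Y}(Q)\to0$.*

*Let $\widehat J$ be built from $\Phi$, or from losses $\Phi_m$ converging uniformly to $\Phi$, and let $\delta\ll m^{-b}$. Then, with probability tending to one, every $\delta$-minimizer $\widehat T$ of $\widehat J$ over $\mathcal S^\star$ satisfies*
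$$\mathfrak V(\widehat T)=0,\qquad D_{\rm AC}(\widehat T)\ge\mathfrak d_\nu .$$

Allowing $\Phi_m\to\Phi$ includes the biased and the unbiased full-sample joint MMD.

**Remark 4.2 (The enlargement is statistically negligible).** If $\nu_{\mathcal Y}$ is atomless, take $M=m^3$ cells of equal mass. If the maps in $\mathcal S$ are uniformly Lipschitz in $v$, then $\theta\mapsto T_\theta$ has Lipschitz constant $O(M^{2b})$. The $\varepsilon$-entropy of $\mathcal S^\star$ then exceeds the $\varepsilon/2$-entropy of $\mathcal S$ by $O(\log(m/\varepsilon))$.

For a Lipschitz parametric class and a kernel with Lipschitz feature map, the bound of [17, Sec. 4] gives the conditional estimator an error $O(\log^2m/m)$ on $\mathcal S^\star$.

## 5. Sharp thresholds for the resolution of the model

Theorem 4.1 uses cells finer than the data and a very small optimization tolerance. A paired term removes both requirements.

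### 5.1. Assumptions and setup

**Assumption 5.1.** The class $\mathcal T$ and the number $\Gamma$ satisfy the following.

1. *(Partition)* $\mathcal Y$ is divided into $M\ge3$ cells $Q$, with $\nu_{\mathcal Y}(Q)\le\kappa/M$ and $M\log M\le m$. We write $Q(y)$ for the cell of $y$.
2. *(Freezing)* If $T\in\mathcal T$ and $v_Q\in\mathcal V$ for each cell, then $(y,v)\mapsto T(y,v_{Q(y)})$ belongs to $\mathcal T$.
3. *(Generalization)* $\Gamma\ge\sqrt{M/m}$. Moreover, $\Gamma\ge\mathbb E\sup_T|\widehat J-J|$ for a minibatch term, and $\Gamma\ge\mathbb E\sup_{T,f}|\widehat J_f-J_f|$ for an adversarial term.

The *histogram class*, which assigns an arbitrary law to each cell, is closed under freezing. So is any network preceded by a learned cellwise noise layer,
$$
T(y,v)=T_0\big(y,\ (1-\sigma_{Q(y)})\mu_{Q(y)}+\sigma_{Q(y)}v\big),\qquad \sigma_Q\in[0,1],\ \ \mu_Q\in\mathcal V.\tag{5.1}
$$
The latter class is well specified whenever the family of networks $T_0$ is.

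Let $U,U'$ be conditionally independent draws from $\nu(\cdot\mid Y)$. Define the *overlap*
$$
\mathcal O(T)=\mathbb E\Big[\square c\big(U,U';T(Y,V),T(Y,V')\big)^2\Big],
$$
where $\square c(u,u';t,t')=c(u,t)-c(u,t')-c(u',t)+c(u',t')$.

For the squared Euclidean cost, $\mathcal O(T)$ is proportional to $\mathbb E\operatorname{tr}(\Sigma_\nu(Y)\Sigma_T(Y))$, where the two matrices are the conditional covariances. So the overlap vanishes when the generator has no variance in any direction in which the target varies.

### 5.2. The collapse bound

**Theorem 5.2.** *Suppose Assumption 5.1 holds. Put $\omega_M=1/M$ for a minibatch term and $\omega_M=\mathfrak R_M$ for an adversarial term. For every target $\nu$, every $\delta$-minimizer $\widehat T$ of (3.1) over $\mathcal T$ satisfies*
$$
\mathbb E\,\mathcal O(\widehat T)\le\frac C\lambda\left(\Gamma+\sqrt{\Gamma\,(\omega_M+\delta)\,\frac mM}\right),
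$$
*where $C$ depends only on $b$ and $\kappa$.*

The bound improves as $\Gamma$ decreases. Thus the uniform convergence that makes the conditional estimator consistent also makes the joint estimator collapse. No convexity, smoothness or properness of $\widehat D$ is assumed.

**Lemma 5.3.** *Suppose $c$, $\Phi$ and the critics are uniformly Lipschitz in the generated outputs. Suppose that $\{T(\cdot,v):T\in\mathcal T,\ v\in\mathcal V\}$ has a $1/m$-net of cardinality at most $e^H$ in the supremum norm, with $H\ge M$. Then one may take $\Gamma=C\sqrt{H/m}$, with $4\mathfrak R_m$ added in the adversarial case.*

Histograms have $H=O(M\log m)$. So does (5.1), if $T_0$ has $O(M)$ bounded parameters and its Lipschitz constants in the parameters and in $v$ are polynomial in $m$.

**Corollary 5.4 (Collapse for every target).** *Suppose items 1 and 2 of Assumption 5.1 hold, and that Lemma 5.3 applies with $H=O(M\log m)$. Put $r=1$ for a minibatch term. For an adversarial term, assume $\mathfrak R_n=O(n^{-r})$. Fix $\lambda>0$ and let*
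$$
(m\log m)^{1/(1+2r)}\ll M\ll\frac m{\log m},\qquad \delta\ll\sqrt{\frac M{m\log m}} .
$$

1. *If $\nu$ is nondeterministic, there is $a>0$, depending only on $\nu$, $c$ and $K$, such that $\mathbb P(D_{\rm AC}(\widehat T)\ge a)\to1$.*
2. *If $\nu(\cdot\mid y)$ has support $\mathcal U$ for almost every $y$, then $\mathbb E\,\mathfrak V(\widehat T)\to0$.*

The paired term does little harm to the conditional criterion. Replace $\widehat D$ by the surrogate loss of [17], whose mean is $D_{\rm AC}$ plus a constant. For Lipschitz $K$, the argument of Lemma 5.3 and the bound $0\le L\le1$ give
$$\mathbb E\,D_{\rm AC}(\widehat T)\le\inf_{\mathcal T}D_{\rm AC}+\lambda+\delta+C\sqrt{H/m}.$$

**Proposition 5.5 (The exponents are sharp).** *Take the target of Example 1, the cost $c(u,t)=\mathbf 1\{u\ne t\}$, and histograms on $M$ dyadic intervals. There is a minibatch term (for $r=1$), and for each $r\in(0,1/2]$ an adversarial term with $\mathfrak R_n\le n^{-r}$, whose minimizers satisfy*
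$$\mathbb E\,D_{\rm AC}(\widehat T)\to0\qquad\text{whenever }M^{1+2r}\log^4m\ll m .$$
*This holds for every $\lambda\in[0,1]$. For the minibatch term with $\lambda=0$, it suffices that $M\log^2m\ll m$.*

The last statement shows that Corollary 5.4 needs the paired term.

### 5.3. High level strategy of Theorem 5.2

Freezing the noise of $\widehat T$ need not lower $\widehat L$, because $\widehat T$ may randomize between outputs that are tied on the data. To break such ties, we resample a fraction $p$ of the observations. We then freeze the noise of each cell at a value chosen from the new labels.

This gains $\lambda\sqrt{pM/m}\,\mathcal O(\widehat T)$ in the paired term. The frozen values are arranged to be i.i.d. with law $\eta$, so the joint term increases by only $\omega_M$. Discarding old data loses $p\Gamma$. The new sample has the same law as the old one, so the expected minimum cannot decrease. For small $p$, the factor $\sqrt p$ dominates $p$, and this forces the overlap to be small.

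## 6. Sharp thresholds for the smoothness of the target

We now remove both the sampling error and the structural assumption on the model. Let $\nu_{\mathcal Y}$ be uniform on $[0,1]^d$, and let $\pi$ be a probability measure with support $\mathcal U$. Define
$$E^\alpha=\Big\{q\in C^\alpha\big([0,1]^d;C(\mathcal U)\big):\ \textstyle\int q(y,u)\,\pi(du)=0\text{ for all }y\Big\}.$$
A *$C^\alpha$ target* is a strictly positive $q\in1+E^\alpha$. It defines $\nu(du\mid y)=q(y,u)\pi(du)$.

A target is *collapsing* if $\mathfrak V(T_n)\to0$ whenever $J(T_n)\to\inf J$, where the infimum is over all generators. As in [17], a Borel set is *Haar-null* if some Borel probability measure gives mass zero to all its translates.

**Theorem 6.1 (Collapse with infinite data).** *Fix $\lambda\in(0,1]$. In each of the following cases, the $C^\alpha$ targets that are not collapsing form a meagre, Haar-null set.*

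1. *$D$ is any minibatch term, and $\alpha<d$.*
2. *$D$ is adversarial with $\mathfrak R_n=O(n^{-r})$, and $\alpha<rd$.*
3. *$D$ is the joint MMD (3.2) with Gaussian kernels of any bandwidths, and $\alpha>0$ is arbitrary.*

The proof uses the same measure for all $\lambda$. Hence a generic target collapses for all batch sizes in Remark 3.2 at once. By (2.1), the error does not decrease to zero as the batch grows.

**Corollary 6.2 (Arbitrary architectures).** *Let the target be collapsing. Let $\mathcal T_m$ be any classes such that $\inf_{\mathcal T_m}J\to\inf J$ and $\sup_{\mathcal T_m}|\widehat J-J|\to0$ in probability. Then $o(1)$-minimizers of $\widehat J$ satisfy $\mathfrak V(\widehat T)\to0$ in probability.*

Indeed, the hypotheses give $J(\widehat T)\to\inf J$ in probability. They are the usual requirements of universal approximation and uniform convergence.

**Proposition 6.3 (The smoothness thresholds are sharp).** *Let $\mathcal U$ be finite.*

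1. *If $\alpha>d$, there is a minibatch term with the following property. For every $C^\alpha$ target and all small $\lambda$, the minimizing kernel is unique and has $D_{\rm AC}=O(\lambda^2)$.*
2. *If $r\le1/2$ and $\alpha>rd$, there is an adversarial term with $\mathfrak R_n=O(n^{-r})$ and the following property. For every $C^\alpha$ target and all small $\lambda$, the target is the unique minimizing kernel.*

The proof of Theorem 6.1 follows the strategy of Section 5.3. The fine-scale variation of the target, of size $M^{-\alpha/d}$, takes the place of the sampling noise.

## 7. Conclusion

Collapse can be a property of the objective, present at every near-minimizer of a well-specified model that generalizes. No continuous, strictly proper one-draw loss excludes it on the basis of entropy alone. With a paired term, we identified the resolution and the smoothness at which it becomes unavoidable.

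The results concern global near-minimizers and do not describe the path of an optimizer. They do not cover adversarial objectives with $\lambda=0$, or losses that inspect the noise itself, such as the monotonicity penalty of [5]. Whether Corollary 5.4 holds for standard networks without the layer (5.1) remains open.

## Appendix A. Proof of Theorem 4.1

Since $\nu$ is nondeterministic, there is a continuous $h:\mathcal U\to[0,1]$ with $\mathbb E\operatorname{Var}(h(U)\mid Y)>0$. For a generator $T$, let $\bar h_T(y)=\int h\,d\rho_T(\cdot\mid y)$. Let $T^h$ denote the Markov kernel
$$\big(1+h(t)-\bar h_T(y)\big)\,\rho_T(dt\mid y).$$

*Step 1: a population gap.* We claim that
$$
\varepsilon_0:=\min_{T\in\mathcal S}\max\{J(T),J(T^h)\}-J(T^\dagger)>0 .
$$
Both functions of $T$ are continuous in the supremum norm, so the minimum is attained. If $\varepsilon_0=0$, strict properness gives a $T$ such that both $T$ and $T^h$ have the conditionals of $\nu$. But their conditional means of $h$ differ by $\operatorname{Var}(h(U)\mid Y=y)$, a contradiction.

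The maps $T\mapsto\widehat J(T)$ and $T\mapsto\widehat J(T^h)$ built from $\Phi$ are equicontinuous, uniformly in the data. The law of large numbers for $U$-statistics, applied on finite nets, gives
$$
\sup_{T\in\mathcal S}\Big(|\widehat J(T)-J(T)|+|\widehat J(T^h)-J(T^h)|\Big)\to0\quad\text{in probability}.\tag{A.1}
$$
Replacing $\Phi$ by $\Phi_m$ preserves (A.1).

*Step 2: limited independence.* By assumption 3, the integers $n_i=n(y_i)$ are distinct with probability tending to one. Fix such data. Take $\theta$ uniform, and set $W_i=\zeta(\sum_jn_i^j\theta_j)$.

Any $2b$ of the $W_i$ are i.i.d. with law $\eta$. Indeed, let $(a_i)$ be a nonzero integer vector with at most $2b$ nonzero entries. The Vandermonde determinant shows that $\sum_ia_in_i^j\ne0$ for some $j<2b$. So, coordinate by coordinate, every nontrivial character of the corresponding phases has mean zero.

*Step 3: the objective is flat at a near-minimizer.* Suppose that $T\in\mathcal S$ is a $\delta$-minimizer over $\mathcal S^\star$. Define
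$$
P(v_1,\dots,v_m)=\operatorname{avg}_I\Phi_m\big((y_i,u_i,T(y_i,v_i))_{i\in I}\big)-\widehat J(T).
$$
This is a sum of functions of at most $b$ coordinates each, so $\mathbb EP(W)=\mathbb EP(V)=0$. Also $P(W)=\widehat J(T_\theta)-\widehat J(T)\ge-\delta$. Hence $\mathbb E|P(W)|\le2\delta$.

The functions $w_i(v)=h(T(y_i,v))-\bar h_T(y_i)$ are centered and bounded by $1$. Moreover,
$$
\widehat J(T^h)-\widehat J(T)=\mathbb E\Big[P(V)\prod_{i=1}^m(1+w_i(V_i))\Big]=\sum_{A\subseteq[m]}\mathbb E\Big[P(V)\prod_{i\in A}w_i(V_i)\Big].
$$
The terms with $A=\emptyset$ or $|A|>b$ vanish. In the other terms, each summand involves at most $2b$ coordinates, so $V$ may be replaced by $W$. There are at most $m^b$ such terms, and therefore
$$
|\widehat J(T^h)-\widehat J(T)|\le2m^b\delta .
$$

*Step 4: conclusion.* Such a $T$ satisfies $\max\{\widehat J(T),\widehat J(T^h)\}\le\widehat J(T^\dagger)+(1+2m^b)\delta$. By (A.1), this contradicts $\varepsilon_0>0$ on an event of probability tending to one. On that event every $\delta$-minimizer has the form $T_\theta$, which does not depend on $v$. The error bound follows from (2.1). ∎

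## Appendix B. Proofs of the results in Section 5

### B.1. Proof of Theorem 5.2

We display the dependence on the data by writing $\widehat J(S,T)$. Fix $p\in[M/m,1]$.

*Step 0: the coupling.* Independently of $(S,\widehat T)$, draw the following objects, independently across items and indices:

- Bernoulli($p$) variables $B_i$;
- triples $(\tilde y_i,\tilde u_i,\tilde u_i^*)$ distributed as $(Y,U,U')$;
- for each cell, independent $V_Q^+,V_Q^-\sim\eta$ and a fair tie-breaking sign.

Let $z_i'=(y_i',u_i')$ equal $(\tilde y_i,\tilde u_i)$ if $B_i=1$, and $z_i$ otherwise. Then $S'=(z_i')$ has the same law as $S$. Define
$$
\ell_Q(v)=\sum_{i:\,y_i'\in Q}c\big(u_i',\widehat T(y_i',v)\big),\qquad A_Q=\ell_Q(V_Q^+)-\ell_Q(V_Q^-).
$$
Let $A_Q^*$ be the same quantity with $\tilde u_i^*$ in place of $\tilde u_i$. Then
$$
\Delta_Q:=A_Q-A_Q^*=\sum_{i=1}^mB_i\mathbf 1\{\tilde y_i\in Q\}\ \square c\big(\tilde u_i,\tilde u_i^*;\widehat T(\tilde y_i,V_Q^+),\widehat T(\tilde y_i,V_Q^-)\big).
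$$
Let $s_Q$ be the sign of $\Delta_Q$, or the tie-breaking sign if $\Delta_Q=0$. Put $V_Q=V_Q^-$ if $s_Q=1$, and $V_Q=V_Q^+$ otherwise. The frozen map $T'(y,v)=\widehat T(y,V_{Q(y)})$ belongs to $\mathcal T$.

Let $\mathcal G$ be generated by $S$, $\widehat T$, the $B_i$ and the $\tilde y_i$. Exchange $\tilde u_i$ with $\tilde u_i^*$ throughout a cell, and flip its tie-breaking sign. This preserves the conditional law given $(\mathcal G,V_Q^\pm)$, and it maps $(A_Q,A_Q^*,s_Q)$ to $(A_Q^*,A_Q,-s_Q)$. We draw two consequences.

**(a)** The sign $s_Q$ is fair given $(\mathcal G,V_Q^\pm)$, so $V_Q\sim\eta$ given $\mathcal G$. Moreover, given $\mathcal G$, the blocks $\big(V_Q,(u_i')_{y_i'\in Q}\big)$ are independent across cells, because they are functions of disjoint sets of independent variables.

**(b)** $\mathbb E[s_QA_Q]=-\mathbb E[s_QA_Q^*]=\frac12\mathbb E|\Delta_Q|$.

*Step 1: the gain in the paired term.* We have
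$$\ell_Q(V_Q)=\tfrac12\big(\ell_Q(V_Q^+)+\ell_Q(V_Q^-)\big)-\tfrac12s_QA_Q.$$
By (b),
$$
\mathbb E\widehat L(S',T')=\mathbb E\widehat L(S',\widehat T)-\frac1{4m}\sum_Q\mathbb E|\Delta_Q| .
$$
Condition on $(S,\widehat T,V_Q^\pm)$. Then $\Delta_Q$ is a sum of $m$ i.i.d. symmetric variables. Each is bounded by $2$ and is nonzero with probability at most $\kappa p/M$.

Put $n_0=\kappa pm/M$, which is at least $1$ because $\kappa\ge1$. The conditional variance satisfies $\sigma_Q^2\le4n_0$. The conditional fourth moment is at most $3\sigma_Q^4+4\sigma_Q^2\le16n_0\sigma_Q^2$. By Hölder's inequality, the conditional mean of $|\Delta_Q|$ is at least $\sigma_Q^2/(4\sqrt{n_0})$.

Since $\sum_Q\mathbb E\sigma_Q^2=pm\,\mathbb E\,\mathcal O(\widehat T)$, we obtain
$$
\mathbb E\widehat L(S',T')\le\mathbb E\widehat L(S',\widehat T)-\frac1{16}\sqrt{\frac{pM}{\kappa m}}\ \mathbb E\,\mathcal O(\widehat T).\tag{B.1}
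$$

*Step 2: the cost of freezing.* We claim that
$$
\mathbb E\widehat D(S',T')\le\mathbb E\widehat D(S',\widehat T)+C\omega_M .\tag{B.2}
$$
For a minibatch term, fix a tuple $I$. The event that the $y_i'$, $i\in I$, lie in distinct cells is $\mathcal G$-measurable. Its complement has probability at most $\binom b2\kappa/M$. On the event itself, (a) shows that the arguments of $\Phi$ have the same conditional law under $T'$ as under $\widehat T$. Since $0\le\Phi\le1$, this proves (B.2).

For an adversarial term, the increase is at most
$$
\sup_f\sum_Q\big(\tau_Q(f_2)-\mathbb E[\tau_Q(f_2)\mid\mathcal G]\big),\qquad \tau_Q=\frac1m\sum_{i:\,y_i'\in Q}\delta_{(y_i',\widehat T(y_i',V_Q))}.
$$
By (a), the $\tau_Q$ are independent given $\mathcal G$. Let $n_Q$ count the $y_i'$ in $Q$. Symmetrization and (2.2) bound the conditional mean of the supremum by $2(M/m)\max_Qn_Q\,\mathfrak R_M$. Since $\mathbb Ee^{n_Q}\le e^{(e-1)\kappa m/M}$,
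$$\mathbb E\max_Qn_Q\le\log M+(e-1)\kappa m/M\le e\kappa m/M.$$
This proves (B.2) in this case too.

*Step 3: the cost of resampling.* We claim that
$$
\mathbb E\widehat J(S',\widehat T)\le\mathbb E\widehat J(S,\widehat T)+C(p\Gamma+\omega_M).\tag{B.3}
$$
For a minibatch term, consider $\phi(p)=\mathbb E[\widehat J(S',\widehat T)-J(\widehat T)]$ for all $p\in[0,1]$. Each summand of $\widehat J$ involves at most $b$ of the $B_i$, so $\phi$ is a polynomial of degree at most $b$. For every $p$ we have $S'\sim\nu^{\otimes m}$, so $|\phi|\le\Gamma$. Markov's polynomial inequality gives $\phi(p)-\phi(0)\le2b^2p\Gamma$, which proves (B.3).

For an adversarial term, the increase is at most $\sup_f\big(\widehat J_f(S',\widehat T)-\widehat J_f(S,\widehat T)\big)$. Given $(S,\widehat T)$, the expression inside the supremum has mean $p\big(J_f(\widehat T)-\widehat J_f(S,\widehat T)\big)$. The supremum of these means has expectation at most $p\Gamma$.

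It remains to bound the centered part. Its paired component does not depend on $f$ and has mean zero. The $z_i'$ are conditionally independent, so symmetrization and (2.2) bound each of the two critic components by $2\mathfrak R_m\le2\mathfrak R_M$. This proves (B.3).

*Step 4: conclusion.* Since $T'\in\mathcal T$ and $S'$ has the law of $S$,
$$
\mathbb E\widehat J(S',T')\ge\mathbb E\inf_{\mathcal T}\widehat J(S,\cdot)\ge\mathbb E\widehat J(S,\widehat T)-\delta .
$$
Put $\omega=\omega_M+\delta$. Combining this inequality with (B.1)–(B.3) gives
$$
\lambda\sqrt{pM/m}\ \mathbb E\,\mathcal O(\widehat T)\le C(p\Gamma+\omega).
$$
If $\omega\le\Gamma$, the choice $p=\max\{M/m,\ \omega/\Gamma\}$ yields the theorem. If $\omega>\Gamma$, then $\Gamma\omega m/M\ge1$, and the theorem follows from $\mathcal O\le4$. ∎

### B.2. Proofs of Lemma 5.3 and Corollary 5.4

*Proof of Lemma 5.3.* For a minibatch term, $\widehat D(T)-D(T)$ is an average over $(v_1,\dots,v_b)$ of centered $U$-statistics. In each of them, the output in position $j$ is produced by $T(\cdot,v_j)$. Replacing these maps by points of the net costs $O(1/m)$. Hoeffding's inequality over at most $e^{bH}$ tuples then gives $C\sqrt{H/m}$. The paired term is the case $b=1$.

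For an adversarial term, reduce in the same way to a single map from the net. For each such map, the supremum over critics of the deviation has mean at most $4\mathfrak R_m$, and it has bounded differences $4/m$. A union bound finishes the proof. ∎

*Proof of Corollary 5.4.* In the stated range, $m^{-r}\le M^{-r}\ll\sqrt{M/m}$. We may therefore take $\Gamma=C\sqrt{M\log m/m}$. Theorem 5.2 gives
$$
\mathbb E\,\mathcal O(\widehat T)\le\frac C\lambda\left[\Big(\frac{M\log m}m\Big)^{1/2}+\Big(\frac{m\log m}{M^{1+2r}}\Big)^{1/4}+\Big(\frac{\delta^2m\log m}M\Big)^{1/4}\right]\to0 .
$$
Define $w_\mu(t,t')=\iint\square c(u,u';t,t')^2\,\mu(du)\mu(du')$. This function is continuous in $(\mu,t,t')$. It is positive when $t\ne t'$ both lie in the support of $\mu$, because $\square c(t,t';t,t')=-c(t,t')-c(t',t)<0$.

For item 1, this positivity gives $\mathcal O(T^\dagger)>0$. The map $(\mu,\rho)\mapsto\iint w_\mu\,d\rho\,d\rho$ is uniformly continuous, and ${\rm MMD}_K$ metrizes the compact space of probability measures on $\mathcal U$. Hence there is a constant $C'$ such that
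$$|\mathcal O(T)-\mathcal O(T^\dagger)|\le\tfrac12\mathcal O(T^\dagger)+C'D_{\rm AC}(T)\qquad\text{for all }T.$$
Take $a=\mathcal O(T^\dagger)/(4C')$.

For item 2, fix $\varepsilon>0$ and let $\vartheta(y)=\inf_{|t-t'|\ge\varepsilon}w_{\nu(\cdot\mid y)}(t,t')$. By compactness, $\vartheta>0$ almost everywhere. For every $\vartheta_0>0$,
$$
\mathbb P\big(|\widehat T(Y,V)-\widehat T(Y,V')|\ge\varepsilon\big)\le\mathbb P\big(\vartheta(Y)<\vartheta_0\big)+\mathbb E\,\mathcal O(\widehat T)/\vartheta_0 .
$$
Let $m\to\infty$ and then $\vartheta_0\to0$. ∎

### B.3. Proof of Proposition 5.5

Write $M=2^{j_*}$. A histogram generator is determined by its cell means $g_Q\in[-1,1]$, and the exact generator is $g=0$. The error $D_{\rm AC}$ is a constant multiple of $\|g\|^2:=M^{-1}\sum_Qg_Q^2\le1$.

Set $\xi_Q=(M/m)\sum_{i:\,y_i\in Q}u_i$. Then
$$
\mathbb E\|\xi\|^2=M/m,\qquad |\widehat L(g)-\widehat L(0)|\le\|\xi\|/2 .
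$$
Let $\Omega$ be the event that every cell contains at least $m/(2M)$ observations. Chernoff's bound gives $\mathbb P(\Omega^c)\le Me^{-m/(8M)}$, which tends to zero in the stated ranges. Put $w_j=\frac12(j+1)^{-2}$, so that $\sum_{j\ge0}w_j<1$. We identify $g$ with the vector $(g_{Q(y_i)})_i$.

*Minibatch term.* Use (3.2) with $F=G(y,y')uu'$, where
$$G(y,y')=\sum_{j\ge0}w_j\mathbf 1\{y,y'\text{ share a dyadic interval of level }j\}.$$
Let $\|x\|_G^2=m^{-2}\sum_{i,l}G(y_i,y_l)x_ix_l$. Then $|8\widehat D(g)-4-\|u-g\|_G^2|\le8/m$ and $\mathbb E\|u\|_G^2\le1/m$. On $\Omega$, keeping only level $j_*$ gives $\|g\|_G^2\ge w_{j_*}\|g\|^2/(4M)$.

Comparing a minimizer with $g=0$ yields
$$
\|g\|_G^2\le2\|u-g\|_G^2+2\|u\|_G^2\le4\|u\|_G^2+\frac{32}m+8\lambda\|\xi\| .
$$
Therefore
$$\mathbb E\|g\|^2\le\mathbb P(\Omega^c)+CM\log^2m\,\Big(\frac1m+\lambda\sqrt{M/m}\Big),$$
which proves both claims about the minibatch term.

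*Adversarial term.* Take $f_1=-f_2=2^{-jr}w_j\chi(y)u$, where $j\ge0$ and $\chi$ is a $\pm1$-valued step function of level $j$. By Cauchy–Schwarz and $r\le1/2$,
$$
\mathfrak R_n\le\sum_j2^{-jr}w_j\min\{1,\sqrt{2^j/n}\}\le n^{-r}.
$$
Here $\widehat D(g)=|u-g|_*$ for a seminorm $|\cdot|_*$, and $\mathbb E|u|_*\le m^{-r}$. On $\Omega$, we have $|g|_*\ge\frac12M^{-r}w_{j_*}\|g\|^2$. A minimizer satisfies $|g|_*\le2|u|_*+\|\xi\|/2$. Therefore
$$\mathbb E\|g\|^2\le\mathbb P(\Omega^c)+CM^r\log^2m\,\big(m^{-r}+\sqrt{M/m}\big)\to0.\qquad∎$$

## Appendix C. Proofs of the results in Section 6

### C.1. Proof of Theorem 6.1

Write $J(q,\rho)$ for the population objective, and set $\mathcal J(q)=\inf_\rho J(q,\rho)$. The objective is Lipschitz in $q\in L^1(dy\otimes\pi)$, uniformly in $\rho$, and hence so is $\mathcal J$.

In case 1, put $r=1$. Choose $\alpha'>\alpha$, with $\alpha'<rd$ in cases 1 and 2. Set $a_j=2^{-j\alpha'}$. Constants may depend on $\lambda$.

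*Step 0: the measure.* Let $\psi:\mathbb R^d\to[0,1]$ be smooth, positive on $(0,1)^d$ and zero elsewhere. For a dyadic cube $Q$, let $\psi_Q$ be its rescaling to $Q$. Let $(\varphi_j)$ list a countable dense subset of
$$\{\varphi\in C(\mathcal U):\ \|\varphi\|_\infty\le1,\ \pi(\varphi)=0\},$$
with each element repeated infinitely often. With $\xi_Q$ i.i.d. uniform on $[-1,1]$, set
$$
W(y,u)=\sum_{j\ge1}a_j\,\varphi_j(u)\sum_{Q\text{ of level }j}\xi_Q\,\psi_Q(y).
$$
Level $j$ has $C^\alpha$ norm $O(2^{-j(\alpha'-\alpha)})$. Thus the law of $W$ is a compactly supported measure on $E^\alpha$, and its support contains $0$.

Fix $q_0\in1+E^\alpha$. We show that, almost surely, $q=q_0+W$ is collapsing whenever it is strictly positive.

If $q>0$, then for some $j_0$ the partial sum up to level $j_0$ exceeds $2\sum_{j>j_0}a_j$ everywhere. It therefore suffices to fix $j_0$ and to condition on coefficients up to level $j_0$ with this property. Every choice of the remaining coefficients in $[-2,2]$ then gives a target.

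Fix $j>j_0$ and $s\in(0,1]$. From now on, $Q$ ranges over the $M=2^{jd}$ cubes of level $j$.

*Step 1: a small perturbation barely lowers the expected optimum.* With independent fair signs $\epsilon_Q$, let
$$
q^\epsilon=q+sa_j\varphi_j\sum_Q\epsilon_Q\psi_Q,\qquad Z_j=\mathcal J(q)-\mathbb E_\epsilon\mathcal J(q^\epsilon).
$$
Put $\xi_Q'=\xi_Q+s\epsilon_Q$ if this lies in $[-1,1]$, and $\xi_Q'=\xi_Q$ otherwise. This step preserves the uniform law, so the resulting target $q'$ has the law of $q$. A move is rejected with probability $s/2$, so $\mathbb E\|q^\epsilon-q'\|_{L^1}\le a_js^2/2$. Hence
$$
\mathbb EZ_j\le Ca_js^2 .\tag{C.1}
$$

*Step 2: a random generator exploits the perturbation.* Let $h_j(t)=\frac12\int c(u,t)\varphi_j(u)\pi(du)$, so that $|h_j|\le1/2$. Let $\rho$ be any $\delta$-minimizer of $J(q,\cdot)$, and let $\bar h_j(y)$ be the mean of $h_j$ under $\rho(\cdot\mid y)$. Define
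$$
\tau(dt\mid y)=\big(h_j(t)-\bar h_j(y)\big)\rho(dt\mid y),\qquad v_Q=\int\psi_Q(y)\operatorname{Var}_{\rho(\cdot\mid y)}(h_j)\,dy\in[0,1/M].
$$
Let $R$ be an $M\times M$ matrix such that $x=R\epsilon$ always lies in $[-1,1]^M$. Then $\rho^\epsilon=\rho-\sum_Qx_Q\mathbf 1_Q\tau$ is a Markov kernel. The paired term is bilinear, so
$$
\mathbb E_\epsilon L(q^\epsilon,\rho^\epsilon)=L(q,\rho)-2sa_j\sum_QR_{QQ}\,v_Q .
$$
Suppose that $\mathbb E_\epsilon D(q^\epsilon,\rho^\epsilon)\le D(q,\rho)+\omega$. Since $\mathcal J(q^\epsilon)\le J(q^\epsilon,\rho^\epsilon)$, it follows that
$$
2\lambda sa_j\sum_QR_{QQ}\,v_Q\le Z_j+\delta+\omega .\tag{C.2}
$$
Below we choose $\delta=\delta_j>0$. Let $X_j$ be the supremum of $\sum_Qv_Q$ over all $\delta_j$-minimizers.

*Step 3: cases 1 and 2.* Take $R$ to be the identity.

In case 1, consider a batch whose conditioning values lie in distinct cubes. Its conditional law is a product of factors that are affine in independent signs, so averaging restores the unperturbed law. Thus we may take $\omega=\binom b2/M$.

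In case 2, the perturbations of the target and of the generator on each cube have total variation at most $1/M$. By (2.2), we may take $\omega=2\mathfrak R_M$.

In both cases $\omega\le CM^{-r}$. Choose $\delta_j=M^{-r}$ and $s=(M^{-r}/a_j)^{1/2}=2^{-j(rd-\alpha')/2}$. By (C.2) and (C.1),
$$
0\le X_j\le\bar X_j:=\frac{Z_j+CM^{-r}}{2\lambda sa_j},\qquad \mathbb E\bar X_j\le Cs .
$$

*Step 4: case 3.* After rescaling the coordinates, $F$ has the feature map
$$\Psi(z)=e^{-|z|^2/2}\big(z^{\otimes n}/\sqrt{n!}\big)_{n\ge0}.$$
Let $n_1=\lfloor M^{1/(2d+2k)}\rfloor$. The components of degree below $n_1$ span a space of dimension at most $n_1^{d+k}\le\sqrt M$. The other components have squared norm $\mathbb P({\rm Poisson}(|z|^2)\ge n_1)\le Ce^{-n_1}$, uniformly on the compact domain.

Let $P$ be the orthogonal projection of $\mathbb R^M$ onto the vectors $x$ for which $\sum_Qx_Q\mathbf 1_Q\tau$ annihilates the components of degree below $n_1$. Take $R=M^{-1/2}P$. Then $\|R\epsilon\|_\infty\le1$. Also $0\le P_{QQ}\le1$ and $\sum_Q(1-P_{QQ})\le\sqrt M$, so
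$$
\sum_QR_{QQ}v_Q\ge M^{-1/2}\Big(\sum_Qv_Q-M^{-1/2}\Big).
$$
Up to an affine change, $D$ is the squared distance between the two mean embeddings. Both perturbations are centered. Their embeddings have squared norms at most $s^2a_j^2$ and $Ce^{-n_1}$, respectively. Hence we may take $\omega=C(s^2a_j^2+e^{-n_1})$.

Choose $s=1/M$ and $\delta_j=a_j/M^2$. Since $e^{-n_1}$ decays faster than any power of $M$, we have $\omega\le Ca_j/M^2$. By (C.2) and (C.1),
$$
0\le X_j\le\bar X_j:=M^{-1/2}+\frac{\sqrt M\,(Z_j+Ca_jM^{-2})}{2\lambda sa_j},\qquad \mathbb E\bar X_j\le CM^{-1/2}.
$$

*Step 5: collapse.* In every case $\sum_j\mathbb E\bar X_j<\infty$, so $X_j\to0$ almost surely. Fix such an outcome, and let $(\rho_n)$ be any minimizing sequence.

Fix a function $h$ in the list $(h_j)$. For every $j>j_0$ with $h_j=h$ and every $\vartheta>0$,
$$
\limsup_n\int\operatorname{Var}_{\rho_n(\cdot\mid y)}(h)\,dy\le\frac{X_j}\vartheta+{\rm Leb}\{y\in[0,1]^d:\psi(y)<\vartheta\}.
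$$
Let $j\to\infty$ along these indices, and then let $\vartheta\to0$. The left side is therefore zero.

The continuous functions $h_j$ separate points. Suppose instead that $h_j(t)=h_j(t')$ for all $j$, with $t\ne t'$. Then $c(\cdot,t)-c(\cdot,t')$ is orthogonal to every centered continuous function. It is thus constant, because $\pi$ has full support. But it is negative at $t$ and positive at $t'$, a contradiction.

By compactness, $\sum_j2^{-j}|h_j(t)-h_j(t')|^2$ is bounded away from zero on $\{|t-t'|\ge\varepsilon\}$. So two conditionally independent draws from $\rho_n$ become close in probability. This means $\mathfrak V(\rho_n)\to0$, and $q$ is collapsing.

*Step 6: category.* Let $O_n$ be the set of targets for which, for some $\delta>0$, all $\delta$-minimizers have $\mathfrak V\le1/n$. It is open, because $J$ is Lipschitz in $q$ uniformly in $\rho$. The collapsing targets form the set $\bigcap_nO_n$.

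Its complement among the targets is therefore Borel, and Steps 0–5 show that this complement is Haar-null. Since $0$ lies in the support of $W$, the collapsing targets are also dense. The complement of a dense $G_\delta$ is meagre. ∎

### C.2. Proof of Proposition 6.3

For $t\in\mathcal U$, write $\nu_t(y)=\nu(\{t\}\mid y)$, and define $\rho_t$ in the same way. Let $\ell_t=\sum_uc(u,t)\nu_u\in C^\alpha$. Then $L(\rho)=\sum_t\langle\ell_t,\rho_t\rangle_{L^2}$.

*Item 1.* Choose $\beta\in(d,\alpha)$. Let $P_j$ be the orthogonal projection onto functions that are polynomials of degree less than $\alpha$ on each dyadic cube of level $j$. Set $P_{-1}=0$. By scaling and Taylor's theorem, the kernel of $P_j$ is $O(2^{jd})$, and
$$\|f-P_jf\|_\infty\le C2^{-j\alpha}\|f\|_{C^\alpha}.$$
The operator $A=\sum_{j\ge0}2^{-j\beta}(P_j-P_{j-1})$ is positive and injective. Its kernel is bounded because $\beta>d$. Use (3.2) with a multiple of this kernel on $\mathcal Y$, and the kernel $\mathbf 1\{u=u'\}$ on $\mathcal U$. Then, for some $\gamma>0$,
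$$
D(\rho)=\tfrac12+\gamma\sum_t\langle\rho_t-\nu_t,A(\rho_t-\nu_t)\rangle .
$$
Let $\bar\ell$ be the average of $\ell_t$ over $t$, and set
$$e_t=\sum_{j\ge0}2^{j\beta}(P_j-P_{j-1})(\ell_t-\bar\ell).$$
The series converges uniformly because $\beta<\alpha$. Moreover $Ae_t=\ell_t-\bar\ell$ and $\sum_te_t=0$.

The target is strictly positive, so $\rho_t^*=\nu_t-\lambda e_t/(2\gamma)$ is a Markov kernel for small $\lambda$. Completing the square gives
$$J(\rho)=J(\rho^*)+\gamma\sum_t\langle\rho_t-\rho_t^*,A(\rho_t-\rho_t^*)\rangle.$$
Thus $\rho^*$ is the unique minimizer, and $D_{\rm AC}(\rho^*)=O(\lambda^2)$.

*Item 2.* Let $f_1=-f_2$ range over the functions with $\max_u\|f_1(\cdot,u)\|_{C^\alpha}\le1$. This class has entropy $O(\varepsilon^{-d/\alpha})$ in the supremum norm [22, Sec. 2.7]. Since $r<\alpha/d$ and $r\le1/2$, Dudley's entropy bound gives $\mathfrak R_n=O(n^{-r})$.

Let $\Lambda=\max_t\|\ell_t\|_{C^\alpha}$. Then $|L(\rho)-L(\nu)|\le\Lambda D(\rho)$, and so
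$$J(\rho)-J(\nu)\ge(1-\lambda\Lambda)D(\rho).$$
The right side is positive for every $\rho\ne\nu$ once $\lambda\Lambda<1$. ∎
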